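# On the exact efficiency of impact points in the functional linear model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the RKHS formulation of the functional linear model, the response can be regressed on $p$ marginals $X(t_j)$ or on $p$ principal components. We determine exactly how much the first choice loses. The process satisfies a Sobolev-type condition of order $a>1$, which holds if it is stationary, or has stationary increments, with spectral density asymptotic to $c|\omega|^{-a}$. The slope ranges over an ellipsoid in the scale that joins the RKHS to the classical $L^2$-model. The worst-case approximation error of the best $p$ non-random points, divided by that of the first $p$ population principal components, converges to an explicit constant. A single inequality decides whether this constant is one. In the $L^2$-model nothing is lost if and only if $a\ge2$; for fractional Brownian motion this means $H\ge1/2$. The key step is that equispaced points solve the periodic version of the problem for every $p$ and every real $a>1$. For Gaussian data we deduce the limiting ratio of the maximal risks of least squares. We also show that, for slopes given by finite measures, points selected from the data attain the minimax rate of the $L^2$-model, while all estimators linear in the responses are polynomially slower.

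## 1. Introduction

A linear prediction of a real variable $Y$ from a random function $X$ usually starts by reducing $X$ to a few numbers. The standard choice is a set of principal component scores. A simpler choice is a set of marginals $X(t_1),\dots,X(t_p)$, whose locations are called impact points.

*Notation*

Let $X(t)$, $t\in I=[0,1]$, be a centered measurable process with continuous covariance $K$. Its covariance operator $\mathcal K$ has positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and unit eigenfunctions $e_j$. We write $\|\cdot\|_2$ for the norm of $L^2(I)$ and $f_j=\langle f,e_j\rangle_2$. The reproducing kernel Hilbert space (RKHS) $H_K$ has squared norm $\|f\|_K^2=\sum f_j^2/\lambda_j$.

We use the general model of Berrendero, Cholaquidis and Cuevas (2020); see also Berrendero, Bueno-Larraz and Cuevas (2019). It reads
$$Y=\langle X,\alpha\rangle_K+\varepsilon,\qquad \alpha\in H_K,\tag{1}$$
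where $\alpha\mapsto\langle X,\alpha\rangle_K$ is the isometry that sends $K(\cdot,t)$ to $X(t)$, and $\varepsilon$ is uncorrelated with $X$. The squared distance $\|\tilde\alpha-\alpha\|_K^2$ is the excess prediction error of a slope $\tilde\alpha$. The classical $L^2$-model corresponds to $\alpha=\mathcal K\beta$. The model with a finite set $T$ of impact points corresponds to $\alpha\in V_T=\operatorname{span}\{K(\cdot,t):t\in T\}$. The letter $C$ denotes constants that may change from line to line.

*The question and its background*

Berrendero, Cholaquidis and Cuevas (2020) ask how well models built on marginals can compete with the $L^2$-model fitted by principal components. In their simulations, with fractional Brownian motion (fBm) of Hurst exponent $H=0.8$, least squares on an equispaced grid does about as well as principal components even when the $L^2$-model is true. Their consistency theorem does not explain this, because it leaves the approximation error unquantified.

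Three lines of earlier work bear on the question. First, for totally positive kernels such as the Brownian one, suitable spaces $V_T$ approximate the ball of the $L^2$-model exactly as well as eigenfunctions do (Melkman and Micchelli, 1978). This theory covers Sobolev classes of integer order.

Second, for general kernels the comparison is known up to constants. When the eigenvalues decay like $j^{-a}$, $a>1$, point values attain the optimal order (Dolbeault, Krieg and Ullrich, 2023; see Krieg and Ullrich, 2026, for a survey). This can fail at the borderline $a=1$ (Hinrichs et al., 2022). Recent minimax results for discretely observed regressors, such as Yan and Yao (2026), also concern rates. Sharp constants in a dyadic analogue, for refinements of dyadic grids in Walsh spaces, appear in arXiv:2612.21607.

Third, the design theory of Sacks and Ylvisaker (1966) and Ritter (1996) gives sharp constants for one known slope and integer smoothness.

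Since the rates agree, the comparison is decided by a constant, and finding it requires an optimization over all sets of points. To our knowledge this has not been done for fractional smoothness. Under condition (R) of Section 2, which holds for fBm with $a=2H+1$, we prove the following.

- For slope classes ranging from the RKHS to the $L^2$-model, the best $p$ non-random impact points have asymptotically $\kappa$ times the worst-case error of $p$ principal components, with $\kappa$ explicit (Theorem 2).
- One inequality characterizes $\kappa=1$ (Theorem 3). For fBm there are three regimes. If $H\ge1/2$, nothing is lost on any of these classes. If $H\le H_0\approx0.103$, something is lost on all of them. In between, nothing is lost exactly when the slopes are rough enough.
- For Gaussian data and $2\le a\le4$, least squares on an equispaced grid of validated size has asymptotically no larger maximal risk on these classes than regression on the true principal components, optimally truncated (Theorem 5). This includes $H=0.8$.

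The main difficulty is the lower bound over all sets of points. We obtain it by superposing Blaschke products from a continuum of discs. Blaschke products are classical extremal functions for analytic classes (Fisher and Micchelli, 1980), and complete monotonicity is a familiar tool in energy minimization (Cohn and Kumar, 2007). Here the two combine to give sharp test functions for finite smoothness.

*Plan of the paper*

Section 2 formulates the comparison, and Section 3 solves its periodic version. Section 4 contains the main results and Section 5 their consequences for estimation. Two technical proofs are given in the appendix.

## 2. A formulation of the comparison

### 2.1 Slope classes and approximation errors

For $0<\theta\le1$ let
$$\mathcal A_\theta=\Big\{\alpha\in H_K:\ \sum_j\alpha_j^2/\lambda_j^{1+\theta}\le1\Big\}.$$
Then $\mathcal A_1=\{\mathcal K\beta:\|\beta\|_2\le1\}$ is the unit ball of the $L^2$-model, while $\theta=0$ would give the unit ball of $H_K$. For a finite-dimensional space $V\subset H_K$ put
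$$B(V)=\sup_{\alpha\in\mathcal A_\theta}\ \min_{v\in V}\|\alpha-v\|_K^2,\qquad B(T)=B(V_T),\qquad B_p=\inf_{|T|\le p}B(T).$$

**Lemma 1.** *Let $[f]_K^2=\sum_j\lambda_j^{\theta-1}f_j^2$. Then*
$$B(T)=\sup\{[f]_K^2:\ \|f\|_K\le1,\ f=0\text{ on }T\}.$$
*The minimum of $B(V)$ over spaces of dimension $p$ is $\lambda_{p+1}^\theta$, and it is attained at $\operatorname{span}\{e_1,\dots,e_p\}$.*

*Proof.* The distance from $\alpha$ to $V$ is the supremum of $\langle\alpha,f\rangle_K$ over unit vectors $f\perp V$. The supremum of $\langle\alpha,f\rangle_K$ over $\mathcal A_\theta$ is $[f]_K$. Also, $f\perp V_T$ means that $f$ vanishes on $T$. The last assertion is the min-max principle. ∎

So the population principal components are the best of all choices of $p$ fixed linear features. Our object is the ratio $B_p/\lambda_{p+1}^\theta\ge1$.

### 2.2 The regularity condition

Fix $a>1$ and put
$$r=a/2,\qquad d=a\theta,\qquad b=a-d.$$
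Give $H^r(\mathbb R)$ the squared norm $\|F\|_{(r)}^2=(2\pi)^{-1}\int(1+\omega^2)^r|\hat F(\omega)|^2d\omega$. Let $W$ be the space of restrictions to $I$, with the norm of the minimal extension.

**Condition (R).** *The space $H_K$ is contained in $W$ and contains every element of $W$ with compact support in $(0,1)$. There is $c>0$ such that, for each $\epsilon>0$, some $N$ satisfies*
$$\|f\|_W^2\le(1+\epsilon)c\|f\|_K^2+N\|f\|_2^2,\qquad c\|f\|_K^2\le(1+\epsilon)\|f\|_W^2+N\|f\|_2^2\qquad(f\in H_K).$$

**Proposition 1.** *(a) Let $K(s,t)=(2\pi)^{-1}\int u_s\overline{u_t}\,\varphi\,d\omega$, where $u_t(\omega)=e^{it\omega}$ (stationary case) or $u_t(\omega)=e^{it\omega}-1$ (stationary increments). If $|\omega|^a\varphi(\omega)\to c>0$ as $|\omega|\to\infty$, then (R) holds.*

*(b) Under (R), $\lambda_p\sim c(\pi p)^{-a}$.*

The proof is in the appendix. Part (a) covers fBm ($a=2H+1$), non-degenerate centered Lévy processes with finite variance ($a=2$), and Matérn processes of any smoothness $\nu$ ($a=2\nu+1$).

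## 3. The periodic case

For functions on the circle $\mathbb R/\mathbb Z$ define, with $0^0=1$,
$$\|g\|_\circ^2=\sum_k|2\pi k|^a|\hat g(k)|^2,\qquad[g]_\circ^2=\sum_k|2\pi k|^b|\hat g(k)|^2.$$
For non-empty $T$, the analogue of $B(T)$ is
$$D(T)=\sup\{[g]_\circ^2:\ \|g\|_\circ\le1,\ g=0\text{ on }T\}.$$
Both quadratic forms are additive over real and imaginary parts, so $g$ may be taken complex.

### 3.1 The definition of the constant

For $0\le x\le1$ and $j\in\mathbb Z$ write $\xi_j=|x+2j|$. Put
$$\kappa_x=\sup\Big\{\sum_j\xi_j^b|u_j|^2:\ \sum_j\xi_j^a|u_j|^2\le1,\ \sum_ju_j=0\Big\},\qquad\kappa(a,\theta)=\max_{0\le x\le1}\kappa_x.\tag{2}$$
Call $x$ *regular* if $0<x<1$, or if $x=0$ and $b=0$.

**Lemma 2.** *We have $\kappa_1=1$, and $\kappa_0=2^{-d}$ if $b>0$. For regular $x$, the function*
$$F_x(\mu)=\sum_{j\in\mathbb Z}\frac1{\mu\xi_j^a-\xi_j^b},\qquad(2-x)^{-d}<\mu<x^{-d},$$
*is strictly decreasing, and $\kappa_x$ is its only zero. The map $x\mapsto\kappa_x$ is continuous on $[0,1]$.*

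*Proof.* In the two non-regular cases the smallest non-zero $\xi_j$ is $1$ and $2$ respectively. This gives the upper bounds, and sequences supported on $\{0,-1\}$ attain them.

Let $x$ be regular and $m_j=\mu\xi_j^a-\xi_j^b$. Then $m_0<0$, and $m_j>0$ for $j\ne0$. Put $S=\sum_{j\ne0}1/m_j$. By the Cauchy–Schwarz inequality, the minimum of $\sum m_j|u_j|^2$ subject to $u_0=1$ and $\sum u_j=0$ is $m_0+1/S$. Hence $\mu\ge\kappa_x$ if and only if $F_x(\mu)\le0$. The function $F_x$ decreases strictly from $+\infty$ to a negative limit, possibly infinite, so it has exactly one zero.

Continuity at regular points follows from the joint continuity of $F_x(\mu)$. At $x=1$ it follows from $(2-x)^{-d}<\kappa_x<x^{-d}$. If $b>0$ and $\mu>2^{-d}$, then $F_x(\mu)\to-\infty$ as $x\to0$, which gives continuity at $0$. ∎

### 3.2 Equispaced points are optimal

**Theorem 1.** *Let $a>1$, $0<\theta\le1$, $p\ge1$ and $G_p=\{l/p:0\le l<p\}$. Every non-empty subset $T$ of the circle with at most $p$ points satisfies*
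$$D(T)\ \ge\ D(G_p)=(\pi p)^{-d}\max_{0\le k\le p/2}\kappa_{2k/p}.$$

*Proof.* A function vanishes on $G_p$ if and only if $\sum_j\hat g(k+jp)=0$ for each $k$. The problem therefore splits over the residue classes modulo $p$, as in the classical theory of periodic splines (Golomb, 1968). Since $|2\pi(k+jp)|=\pi p\,|2k/p+2j|$, this gives the formula for $D(G_p)$.

Now fix an integer $0\le k\le p/2$ and let $x=2k/p$. We must show that $D(T)\ge(\pi p)^{-d}\kappa_x$. List the points of $T$ as $t_1,\dots,t_p$, with repetitions if necessary. Put $z=e^{2\pi it}$, $z_l=e^{2\pi it_l}$ and $P(z)=\prod_l(1-z\bar z_l)$.

If $x=1$, the test function $z^{-p/2}P(z)$ gives the bound, because its frequencies have modulus at most $p/2$. If $x=0$ and $b>0$, use $P(z)$, whose frequencies are at most $p$. So let $x$ be regular, and take $\mu$ with $(2-x)^{-d}<\mu<\kappa_x$. Define
$$m(y)=\mu|2y/p|^a-|2y/p|^b,\qquad\rho=(p/2)\mu^{-1/d}.$$
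Then $m(y)\le0$ for $|y|\le\rho$. Moreover $m(k)<0$ and $k<\rho<p-k$. By Lemma 2,
$$S:=\sum_{j\ne0}\frac1{m(k+jp)}>\frac1{|m(k)|}.\tag{3}$$
It suffices to find a smooth $g$ that vanishes on $T$ and has $\sum_nm(n)|\hat g(n)|^2<0$. This gives $D(T)>(\pi p)^{-d}\mu$, and we then let $\mu\uparrow\kappa_x$.

*Step 1: a mixture of geometric sequences.* For $y>\rho$,
$$\frac1{m(y)}=\sum_{n\ge0}\mu^{-n-1}(2y/p)^{-a-nd}=\int_0^1q^yw(q)\,dq,\tag{4}$$
with $w$ positive and continuous on $(0,1)$. To see this, apply $y^{-s}=\Gamma(s)^{-1}\int_0^1q^{y-1}(\log\frac1q)^{s-1}dq$ to each term. The Gamma factors make the series for $w$ converge locally uniformly.

*Step 2: an identity that does not depend on $T$.* For $0<q<1$ let
$$\phi_q(z)=\frac{P(z)}{P(qz)}=1+\sum_{n\ge1}c_n(q)z^n,\qquad|z|<1/q.$$
This function vanishes at each $z_l$. On the circle $|z|=q^{-1/2}$, each of its $p$ factors has modulus $q^{-1/2}$. Parseval's identity on that circle gives
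$$\sum_{n\ge1}q^{-n}|c_n(q)|^2=q^{-p}-1.\tag{5}$$

*Step 3: the test function.* Put
$$w_\pm(q)=\frac{w(q)q^{\pm k}}{q^{-p}-1}=w(q)\sum_{j\ge1}q^{jp\pm k}.$$
For a compact interval $J\subset(0,1)$ define
$$g(t)=z^k\int_J\big(w_+(q)\phi_q(z)+w_-(q)\overline{\phi_q(z)}\big)\,dq.$$
The function $g$ is smooth and vanishes on $T$. Its $k$-th Fourier coefficient is $S_J=\int_J(w_++w_-)$. By (4), $S_J\uparrow S$ as $J\uparrow(0,1)$.

We claim that, for $n\ge1$,
$$m(k\pm n)\,|\hat g(k\pm n)|^2\le\int_Jw_\pm(q)\,\frac{q^{-n}|c_n(q)|^2}{q^{-p}-1}\,dq.\tag{6}$$
If $n\pm k\le\rho$, then $|k\pm n|\le\rho$, because $k<\rho$. The left side is then non-positive. If $n\pm k>\rho$, the Cauchy–Schwarz inequality gives
$$|\hat g(k\pm n)|^2\le\Big(\int_Jw_\pm|c_n|\Big)^2\le\int_Jw\,q^{n\pm k}\ \int_J\frac{w_\pm^2|c_n|^2}{w\,q^{n\pm k}}.$$
The first factor is at most $1/m(k\pm n)$ by (4), and the second is the right side of (6). This proves the claim.

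Sum (6) over $n$ and both signs, and use (5). We obtain
$$\sum_{n\in\mathbb Z}m(n)|\hat g(n)|^2\le m(k)S_J^2+S_J.$$
By (3), this is negative when $J$ is large enough. ∎

## 4. The efficiency of the finite-dimensional models

### 4.1 The exact constant

To pass from the circle to the interval we add a few points. For an integer $L\ge2$, let $E_{p,L}$ be the union of three equispaced grids, each with $\lceil p/L\rceil$ steps, on $[0,1]$, $[0,L^{-2}]$ and $[1-L^{-2},1]$.

**Lemma 3.** *Assume (R) with $c=1$. There is $C$ such that, for each $L$ and $\epsilon>0$, all large $p$ and all finite non-empty $T$,*
$$B(T\cup E_{p,L})^{1/2}\le(1+\epsilon)D(T)^{1/2}+C(Lp)^{-d/2}.$$
*The same holds with $B$ and $D$ interchanged.*

The proof is in the appendix.

**Theorem 2.** *Assume (R) and $0<\theta\le1$. Then*
$$\lim_{p\to\infty}\frac{B_p}{\lambda_{p+1}^\theta}=\kappa(a,\theta).$$
*The limit is attained by equispaced grids completed with $o(p)$ further points.*

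*Proof.* The ratio does not change when $X$ is multiplied by a constant, so let $c=1$. By Theorem 1 and Lemma 2, $D_p:=D(G_p)\sim\kappa(a,\theta)(\pi p)^{-d}$. Put $p'=p+3\lceil p/L\rceil+3$. Lemma 3 and Theorem 1 give
$$B_{p'}^{1/2}\le(1+\epsilon)D_p^{1/2}+C(Lp)^{-d/2},\qquad D_{p'}^{1/2}\le(1+\epsilon)B_p^{1/2}+C(Lp)^{-d/2}.$$
Multiply by $p^{d/2}$. Let $p\to\infty$, and then $\epsilon\to0$ and $L\to\infty$. Since $B_p$ is monotone, we get $(\pi p)^dB_p\to\kappa(a,\theta)$. Now apply Proposition 1(b). The sets $G_p\cup E_{p,L}$ attain the limit if $L\to\infty$ slowly enough. ∎

### 4.2 When is nothing lost?

Let $a_0\approx1.207$ be the solution of
$$2a-1=2\sum_{j\ge1}\frac{(2j+1)^{-a}}{\log(2j+1)}.$$
It is unique, because the left side increases and the right side decreases from $+\infty$.

**Theorem 3.** *Let $a>1$ and $0<\theta\le1$. Then $\kappa(a,\theta)=1$ if and only if*
$$\frac{2a-1}{a\theta}\ \ge\ 1+2\sum_{j\ge1}\frac1{(2j+1)^a-(2j+1)^{a(1-\theta)}}.\tag{7}$$
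*In particular:*

*(a) If $a\ge2$, then $\kappa(a,\theta)=1$ for all $\theta$.*

*(b) If $a_0<a<2$, there is $\theta^*(a)\in(0,1)$ such that $\kappa(a,\theta)=1$ exactly when $\theta\le\theta^*(a)$.*

*(c) If $a\le a_0$, then $\kappa(a,\theta)>1$ for all $\theta$.*

*(d) If $a<2$, the constant $\kappa=\kappa(a,1)>1$ of the $L^2$-model is determined by*
$$2\sum_{j\ge1}\frac1{\kappa(2j)^a-1}=1.$$

*Proof.* Put $\Phi(x)=-F_x(1)=\sum_j1/(\xi_j^b-\xi_j^a)$. By Lemma 2, $\kappa(a,\theta)=1$ if and only if $\Phi\ge0$ on $(0,1)$. Near $y=1$,
$$\frac1{y^b-y^a}=-\frac1{d(y-1)}+\frac{a+b-1}{2d}+O(|y-1|).$$
The poles at $y=x$ and $y=2-x$ cancel as $x\uparrow1$. Hence $\Phi(1-)$ equals the left side of (7) minus the right side, and (7) is necessary.

For sufficiency we use the telescoping identity
$$\sum_{j\in\mathbb Z}\frac1{1-\xi_j^2}=0,\qquad0<x<1.\tag{8}$$

*The case $a\ge2$.* By (8) and Lemma 2 with exponents $2$ and $0$, every sequence with $\sum u_j=0$ and $\sum|u_j|^2=1$ satisfies $\sum\xi_j^2|u_j|^2\ge1$. Jensen's inequality gives $A:=\sum\xi_j^a|u_j|^2\ge1$, and then $\sum\xi_j^b|u_j|^2\le A^{b/a}\le A$. So $\kappa(a,\theta)=1$. This proves (a).

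*The case $a<2$.* Consider
$$h(\zeta)=\frac1{\zeta^{b/2}-\zeta^{a/2}}-\frac{2/d}{1-\zeta}.$$
It is analytic on $\mathbb C\setminus(-\infty,0]$, since its only possible pole, at $\zeta=1$, has been removed. It is $O(|\zeta|^{-b/2})$ at zero and $O(|\zeta|^{-a/2})$ at infinity. Cauchy's formula on a keyhole contour gives
$$h(\zeta)=\int_0^\infty\frac{v(s)}{\zeta+s}\,ds,\qquad v(s)=\frac{s^{b/2}\sin(\pi b/2)-s^{a/2}\sin(\pi a/2)}{\pi\,|s^{b/2}e^{i\pi b/2}-s^{a/2}e^{i\pi a/2}|^2}.$$
There is $s_0\ge0$ such that $v>0$ on $(0,s_0)$ and $v<0$ on $(s_0,\infty)$. By (8), $\Phi(x)=\sum_jh(\xi_j^2)$. Therefore
$$\Phi(x)=\int_0^\infty v(s)P_s(x)\,ds,\qquad P_s(x)=\sum_j\frac1{\xi_j^2+s}=\frac{\pi}{2\sqrt s}\,\frac{\sinh\pi\sqrt s}{\cosh\pi\sqrt s-\cos\pi x}.$$
Because $b<2$ and $a>1$, the integral converges absolutely, locally uniformly in $x\in(0,1]$. The ratio
$$\Lambda(s)=\frac{P_s(x)}{P_s(1)}=\frac{\cosh\pi\sqrt s+1}{\cosh\pi\sqrt s-\cos\pi x}$$
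is positive and decreasing. Hence $v\Lambda\ge v\Lambda(s_0)$ everywhere, and $\Phi(x)\ge\Lambda(s_0)\Phi(1-)$. So (7) is sufficient. If $\theta=1$, then $b=0$ and $v<0$ everywhere, so (7) fails.

Multiplying (7) by $d$ turns it into
$$2a-1\ge d+2\sum_{j\ge1}(2j+1)^{-a}\frac d{1-(2j+1)^{-d}}.$$
The right side is continuous and strictly increasing in $d$. As $d\downarrow0$ it tends to the right side of the equation for $a_0$. This proves (b) and (c).

For (d), note that when $a<2$ the form $\|g\|_\circ^2$ is a constant multiple of
$$\int_0^1\!\int_{\mathbb R}|g(t+s)-g(t)|^2|s|^{-1-a}\,ds\,dt.$$
Replace $g$ by $(p^{-1}\sum_{l<p}|g(\cdot+l/p)|^2)^{1/2}$. This preserves the $L^2$-norm and the vanishing on $G_p$. By the triangle inequality it does not increase $\|g\|_\circ$. The new function has period $1/p$, so $\kappa_{2k/p}\le\kappa_0$ for all $k$ and $p$. Thus $\kappa(a,1)=\kappa_0$, and Lemma 2 gives the equation. ∎

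For fBm with $H\ge1/2$, among other processes, the additional points in Theorem 2 are not needed.

**Proposition 2.** *Assume (R) with $2\le a\le4$. For every $0<\theta\le1$, the grid $T=\{0,1/p,\dots,1\}$ satisfies $B(T)\sim\lambda_{p+1}^\theta$.*

*Proof.* Let $L_pF$ be the piecewise linear interpolant of $F$ on $T$. Wirtinger's inequality on each cell gives $\|F-L_pF\|_2\le(\pi p)^{-s}\|F\|_{(s)}$ for $s=1$ and $s=2$. By interpolation the same holds for $s=r$. So $\|f\|_2^2\le(\pi p)^{-a}\|f\|_W^2$ whenever $f$ vanishes on $T$.

By (R), this gives $\|f\|_2^2\le(1+o(1))c(\pi p)^{-a}\|f\|_K^2$, uniformly in such $f\in H_K$. Hölder's inequality gives $[f]_K\le\|f\|_2^\theta\|f\|_K^{1-\theta}$. Now use Lemma 1 and Proposition 1(b). ∎

**Remark 1.** The restriction $\theta\le1$ is necessary. For $\theta>1$, the class $\mathcal A_\theta$ still contains a multiple of $e_1$. Take an interior interval on which $e_1$ is bounded away from zero, and divide it into $2p$ equal cells. Let $f$ be a sum of unit bumps in $p$ cells whose interiors avoid $T$. Then $|\langle f,e_1\rangle_K|\ge1/C$ and $\|f\|_K^2\le Cp^a$. Hence $B_p\ge p^{-a}/C$, and $B_p/\lambda_{p+1}^\theta\to\infty$.

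## 5. Estimation of the slope function

In this section $X$ is Gaussian and satisfies (R). The error $\varepsilon\sim N(0,\sigma^2)$, $\sigma>0$, is independent of $X$. We observe $n$ independent copies of $(X,Y)$ from (1).

### 5.1 Least squares with fixed impact points

Let $\hat\alpha_V$ be the least squares estimator in a non-random space $V\subset H_K$ of dimension $p\le n-2$. For $V=V_T$, the predictor $\sum\hat\beta_jX(t_j)$ is computed without knowing $K$. For $R>0$, consider the maximal risk
$$\sup_{\alpha\in R\mathcal A_\theta}\mathbb E\|\hat\alpha_V-\alpha\|_K^2.$$
Let $\mathcal R_n^{\rm IP}$ be its infimum over the spaces $V_T$. Let $\mathcal R_n^{\rm PC}$ be its minimum over the spaces $\operatorname{span}\{e_1,\dots,e_p\}$.

**Theorem 4.** *For $0<\theta\le1$ and $d=a\theta$,*
$$\mathcal R_n^{\rm PC}\sim(d+1)\Big(\frac{R^2c^\theta}{\pi^d}\Big)^{\frac1{d+1}}\Big(\frac{\sigma^2}{dn}\Big)^{\frac d{d+1}},\qquad\frac{\mathcal R_n^{\rm IP}}{\mathcal R_n^{\rm PC}}\longrightarrow\kappa(a,\theta)^{\frac1{d+1}}.$$

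*Proof.* Let $\delta$ be the squared distance from $\alpha$ to $V$. The residual of the population regression on $V$ is independent of the regressors and has variance $\sigma^2+\delta$. The mean of the inverse Wishart distribution gives, as in Breiman and Freedman (1983),
$$\mathbb E\|\hat\alpha_V-\alpha\|_K^2=\delta+(\sigma^2+\delta)\frac p{n-p-1}.\tag{9}$$
The supremum of $\delta$ is $R^2B(V)$. Its smallest value in dimension $p$ is asymptotic to $Ap^{-d}$. Here $A=R^2c^\theta\pi^{-d}$ for principal components and, by Theorem 2, $A$ is $\kappa(a,\theta)$ times larger for impact points.

The risk tends to zero only if $p\to\infty$ and $p/n\to0$. It is then asymptotic to $Ap^{-d}+\sigma^2p/n$. Minimizing over $p$ gives both statements. ∎

The table gives rounded values for fBm.

| $H$ | 0.10 | 0.25 | 0.40 | $\ge0.5$ |
|---|---|---|---|---|
| Ratio of approximation errors, $L^2$-model | 4.98 | 2.02 | 1.27 | 1 |
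| Ratio of maximal risks, $L^2$-model | 2.07 | 1.33 | 1.09 | 1 |
| Largest $\theta$ with no loss | none | 0.45 | 0.82 | 1 |

### 5.2 Impact points chosen from the data

We need a bound of a standard kind for selection by validation.

**Lemma 4.** *Let $\alpha_1,\dots,\alpha_M\in H_K$ be fixed. Let $\hat\jmath$ minimize the sum of squared prediction errors on $n'$ observations. For integers $2\le k<n'/2$,*
$$\big(\mathbb E\|\alpha_{\hat\jmath}-\alpha\|_K^2\big)^{1/2}\le\gamma\Big(\min_j\|\alpha_j-\alpha\|_K+C\sigma\sqrt{\log(2M)/n'}\Big),$$
*where $\gamma=(1+2/n')^{1/4}M^{1/(2k)}(1-2k/n')^{-1/2}$.*

*Proof.* Let $s_j$ be the empirical root mean square of $\langle X,\alpha_j-\alpha\rangle_K$. Then $s_j=U_j\|\alpha_j-\alpha\|_K$, where $n'U_j^2\sim\chi^2_{n'}$. Up to a common term, the mean squared prediction error is $s_j^2+2\sigma s_jZ_j/\sqrt{n'}$, with $Z_j$ standard normal. (If $\alpha_j=\alpha$, take $U_j=1$ and $Z_j=0$.) Completing squares gives, for every $j$,
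$$s_{\hat\jmath}\le s_j+2\sigma\max_i|Z_i|/\sqrt{n'}.$$
Multiply by $\max_iU_i^{-1}$ and apply Hölder's and Minkowski's inequalities. The result follows from $\mathbb EU_j^4\le1+2/n'$, $\mathbb E\max_iZ_i^4\le C\log^2(2M)$ and $\mathbb E\max_iU_i^{-2k}\le M(1-2k/n')^{-k}$. ∎

Taking $k=\lfloor n'/4\rfloor$, we see that $\gamma$ is bounded if $\log M\le n'$. Taking $k=\lfloor\sqrt{n'}\rfloor$, we get $\gamma\to1$ if $\log M=o(\sqrt{n'})$.

**Theorem 5.** *Let $2\le a\le4$. Set aside $\lfloor n/\log n\rfloor$ observations. With the others, fit least squares on each grid $\{0,1/p,\dots,1\}$, $p\le n/2$, and choose $p$ by validation. For every $0<\theta\le1$ and $R>0$, the resulting estimator satisfies*
$$\sup_{\alpha\in R\mathcal A_\theta}\mathbb E\|\hat\alpha-\alpha\|_K^2\le(1+o(1))\,\mathcal R_n^{\rm PC}.$$

*Proof.* By Proposition 2 and (9), one of the grids has maximal risk $(1+o(1))\mathcal R_n^{\rm PC}$. Apply Lemma 4 conditionally on the training data. We have $\gamma\to1$, and the squared remainder is $O(n^{-1}\log^2n)=o(\mathcal R_n^{\rm PC})$. ∎

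Selecting the locations as well can bring a gain in rate. Consider
$$\mathcal M=\Big\{\int K(\cdot,t)\,\nu(dt):\ |\nu|(I)\le1\Big\}.$$
This class contains $\mathcal A_1$. Up to scaling, it also contains all impact point models and the mixed models of Kneip, Poss and Sarda (2016).

A *dyadic partition* with $k$ cells is obtained from $I$ by $k-1$ successive bisections; there are at most $4^k$ of them. Dividing each cell into $\ell$ equal parts gives $k\ell+1$ impact points. Take three disjoint subsamples of size $n'=\lfloor n/3\rfloor$. On the first, fit least squares for all these sets with $k\ell\le n'/2$. On the second, choose by validation one partition for each $(k,\ell)$. On the third, choose $(k,\ell)$. Call the result $\tilde\alpha$. The procedure uses none of $K$, $a$, $R$, $\sigma$.

**Theorem 6.** *(a) For every $R>0$,*
$$\sup_{\alpha\in R\mathcal M}\mathbb E\|\tilde\alpha-\alpha\|_K^2=O(n^{-a/(a+1)}).$$
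*No estimator has a better rate, even on $R\mathcal A_1$.*

*(b) Let $\hat\alpha=\sum_iY_ih_i$, where the $h_i\in H_K$ may depend on $K$ and $X_1,\dots,X_n$. Then*
$$\sup_{\alpha\in\mathcal M}\mathbb E\|\hat\alpha-\alpha\|_K^2\ge C^{-1}n^{-(a-1)/a}.$$

Part (b) covers ridge regression, penalized splines and regression on sample principal components, provided that their tuning does not use the responses. The gap is of the kind found by Donoho and Johnstone (1998) in nonparametric regression. The partitions in the proof are those of Birman and Solomyak (1967).

*Proof.* (a) Let $\alpha=R\int K(\cdot,t)\nu(dt)$ with $|\nu|(I)\le1$. Put $s=n^{1/(a+1)}$ and $\ell=\lceil r\rceil$. Bisect each cell $Q$ as long as $|Q|^{a-1}|\nu|(\operatorname{int}Q)^2>s^{-a-1}$. The number of cells bisected at level $j$ is at most
$$\min\{2^j,\ 2^{-j(a-1)/2}s^{(a+1)/2}\}.$$
So the final partition has $k\le Cs$ cells.

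Let $f\in H_K$ vanish on the associated set $T$, which includes the endpoints of the cells. By inequality (10) of the appendix,
$$\Big|\int f\,d\nu\Big|^2\le C\|f\|_K^2\sum_Q|Q|^{a-1}|\nu|(\operatorname{int}Q)^2\le Cs^{-a}\|f\|_K^2.$$
Hence the squared distance from $\alpha$ to $V_T$ is $O(s^{-a})$. By (9), this candidate has risk $O(s^{-a}+s/n)$. Apply Lemma 4 twice, with $M\le4^k$ and then $M\le n^2$. The risk remains $O(s^{-a}+s/n+n^{-1}\log n)$, as required.

The lower bound is the usual one. Apply Assouad's lemma to the slopes $\sigma n^{-1/2}\sum_{j\le J}\pm\sqrt{\lambda_j}\,e_j$, where $J$ is a small multiple of $s$. They lie in $R\mathcal A_1$, and neighbouring ones give samples at Kullback–Leibler divergence $2$. The maximal risk is therefore at least $J/(Cn)$.

(b) Put $\eta_{ij}=\langle X_i,e_j\rangle_2/\sqrt{\lambda_j}$ and $h_{ij}=\langle h_i,\sqrt{\lambda_j}e_j\rangle_K$. Average the risk at $\alpha=K(\cdot,t)$, conditional on the curves, over $t\in I$. This gives
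$$\int_0^1\Big\|K(\cdot,t)-\sum_iX_i(t)h_i\Big\|_K^2dt+\sigma^2\sum_i\|h_i\|_K^2.$$
Expand in $t$ along the $e_j$, and keep from the $j$-th coefficient only its component along $\sqrt{\lambda_j}e_j$. The expression is at least
$$\sum_j\Big[\lambda_j\Big(1-\sum_i\eta_{ij}h_{ij}\Big)^2+\sigma^2\sum_ih_{ij}^2\Big]\ge\sum_j\frac{\lambda_j\sigma^2}{\sigma^2+\lambda_j\sum_i\eta_{ij}^2}.$$
By Jensen's inequality, the mean is at least $\sum_j\lambda_j\sigma^2/(\sigma^2+n\lambda_j)$. This is of order $n^{-(a-1)/a}$ by Proposition 1(b). ∎

## 6. Conclusions

Under condition (R), the comparison between marginals and principal components has the following answer.

(a) On the classes between the RKHS and the $L^2$-model, the asymptotic cost of using fixed impact points is the factor $\kappa(a,\theta)$. Essentially equispaced points attain it.

(b) For processes at least as regular as Brownian motion there is no cost. This agrees with the simulations of Berrendero, Cholaquidis and Cuevas (2020) at $H=0.8$. For $H<1/2$, no fixed choice of points matches principal components on the ball of the $L^2$-model.

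(c) For Gaussian data and slopes given by finite measures, selected points keep the rate of the $L^2$-model. Estimators linear in the responses do not.

(d) The exact constants concern worst-case errors, non-random features and least squares without shrinkage. They do not rank the methods at an individual slope. On smoother classes, principal components have the better rate (Remark 1).

## Appendix: Proofs of Proposition 1 and Lemma 3

We use four standard facts.

*Ehrling's lemma.* If $S$ is a compact operator on a Hilbert space $\mathcal H$ that is continuously embedded in $L^2(I)$, then for each $\epsilon>0$ some $N$ satisfies $\|Sf\|\le\epsilon\|f\|_{\mathcal H}+N\|f\|_2$.

*The Heinz–Kato inequality* (Kato, 1961). Let $A,A'$ be non-negative self-adjoint operators. Let $S$ be a contraction that maps the domain of $A'^{1/2}$ into that of $A^{1/2}$, with $\|A^{1/2}Sg\|\le\|A'^{1/2}g\|$. Then $\|A^{s/2}Sg\|\le\|A'^{s/2}g\|$ for $0\le s\le1$.

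*Functions with zeros.* Let $|f|_{r,Q}$ be the Sobolev–Slobodeckij seminorm on an interval $Q\subset I$. If $f\in W$ vanishes at $\lceil r\rceil+1$ equispaced points of $Q$, endpoints included, then the first of the following inequalities holds. The second holds for any non-overlapping intervals.
$$\sup_Q|f|^2\le C|Q|^{a-1}|f|_{r,Q}^2,\qquad\sum_Q|f|_{r,Q}^2\le C\|f\|_W^2.\tag{10}$$
The first is the Bramble–Hilbert lemma (Dupont and Scott, 1980), combined with Sobolev embedding and scaling.

*Cut-offs.* Let $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$. For each $\epsilon>0$ some $N$ satisfies
$$\|\chi f\|_\circ^2\le(1+\epsilon)\|f\|_W^2+N\|f\|_2^2,\qquad\|\chi g\|_W^2\le(1+\epsilon)\|g\|_\circ^2+N\|g\|_2^2.\tag{11}$$
Indeed, the commutator of $\chi$ with $(1-\partial^2)^{r/2}$ is compact from $H^r$ to $L^2$, both on the line and on the circle. The kernel of $(1-\partial^2)^r$ is smooth and rapidly decreasing away from zero. So, by Poisson summation, its quadratic forms on the line and on the circle differ by at most $C\|\cdot\|_2^2$ on functions supported in $\operatorname{supp}\chi$. Now (11) follows from Ehrling's lemma and $(1+4\pi^2k^2)^r\sim|2\pi k|^a$.

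**Proof of Proposition 1.** (a) The space $H_K$ consists of the functions $f(t)=(2\pi)^{-1}\int u_th\,d\omega$. The squared norm is the minimum of $(2\pi)^{-1}\int|h|^2/\varphi$ over such representations. Choose $\Omega$ such that
$$1-\epsilon\le(1+\omega^2)^r\varphi(\omega)/c\le1+\epsilon\qquad(|\omega|>\Omega).$$

Let $f\in H_K$ have minimal representer $h$. Define $F$ by $\hat F=h1_{\{|\omega|>\Omega\}}$. Then $\|F\|_{(r)}^2\le(1+\epsilon)c\|f\|_K^2$. The map $f\mapsto f-F|_I$ is bounded from $H_K$ into every $C^k(I)$, hence compact into $W$. This gives $H_K\subset W$ and, by Ehrling's lemma, the first inequality in (R).

Conversely, let $Z$ be the subspace of $H^r(\mathbb R)$ with spectrum in $\{|\omega|\ge\Omega\}$. Let $\Pi$ be the orthogonal projection onto $Z$, and let $Ef$ be the minimal extension of $f\in W$. The operator $Sf=f-(\Pi Ef)|_I$ is compact on $W$. So the restriction map $Z\to W$ has closed range of finite codimension.

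A functional annihilating this range is a distribution supported in $I$ whose Fourier transform vanishes for $|\omega|>\Omega$. That transform is entire, so the functional is zero. Hence the restriction map is onto and has a bounded right inverse $E'$.

The function $F=\Pi Ef+E'Sf$ belongs to $Z$ and extends $f$. By Ehrling's lemma, $\|F\|_{(r)}\le(1+\epsilon)\|f\|_W+N\|f\|_2$. Now $h=\hat F$ represents $f$, provided that $f(0)=0$ in the case of stationary increments. So $f\in H_K$ and $(1-\epsilon)c\|f\|_K^2\le\|F\|_{(r)}^2$. This completes the proof of (R).

(b) The space $W$ is the RKHS of the stationary kernel with $\varphi=(1+\omega^2)^{-r}$. Its eigenvalues on $I$ are asymptotic to $(\pi p)^{-a}$ (Widom, 1963). By (R), the two norms are equivalent on $H_K$, so $H_K$ is closed in $W$. Its annihilator consists of distributions in $H^{-r}$ supported on $\{0,1\}$, so its codimension is finite. The min-max principle and the two inequalities in (R) give the result. ∎

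**Proof of Lemma 3.** Let $(\|\cdot\|,[\cdot])$ be one of the pairs $(\|\cdot\|_K,[\cdot]_K)$ and $(\|\cdot\|_\circ,[\cdot]_\circ)$, and mark the other pair with a prime. In both cases there is a non-negative self-adjoint operator $A$ on $L^2(I)$ with
$$\|f\|=\|A^{1/2}f\|_2,\qquad[f]=\|A^{(1-\theta)/2}f\|_2\le\|f\|_2^\theta\|f\|^{1-\theta}.$$

Take $\chi$ as in (11), equal to one on $[L^{-2},1-L^{-2}]$, and let $\epsilon$ be small. By (R) and (11), some $N\ge1$ satisfies
$$\|\chi g\|^2\le(1+\epsilon)\|g\|'^2+N\|g\|_2^2,\tag{12}$$
and also the inequality with the two pairs interchanged. Apply the Heinz–Kato inequality to $A$ and $(1+\epsilon)A'+N$. Since $y\mapsto y^{1-\theta}$ is subadditive, we get
$$[\chi g]^2\le(1+\epsilon)[g]'^2+N\|g\|_2^2.\tag{13}$$
If $\theta=1$, both brackets are the $L^2$-norm and the last term can be omitted.

Let $f$ vanish on $T\cup E_{p,L}$, with $\|f\|\le1$. Then $\|f\|_W\le C$. In the periodic case this uses the fact that $f$ has a zero, which bounds its mean. Cover each of the three grids by blocks of $\lceil r\rceil$ steps, with overlap at most two. For large $p$, (10) gives
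$$\|f\|_2^2\le C(L/p)^a,\qquad\|(1-\chi^2)f\|_2^2\le C(Lp)^{-a},$$
with $C$ independent of $L$.

The function $g=\chi f$ vanishes on $T$. By (12), for large $p$ we have $\|g\|'^2\le1+2\epsilon$ and $\|f-\chi g\|\le3$. Hence
$$[f-\chi g]\le C(Lp)^{-d/2}.$$
Let $B'(T)$ denote whichever of $B(T)$ and $D(T)$ belongs to the primed pair. By (13),
$$[\chi g]^2\le(1+2\epsilon)^2B'(T)+N\|f\|_2^2.$$
The last term is absent if $\theta=1$. Otherwise it is $O(p^{-a})=o(p^{-d})$ for fixed $L$ and $\epsilon$. All these bounds are uniform in $T$ and $f$. The inequality $[f]\le[\chi g]+[f-\chi g]$ finishes the proof. ∎

## References

Berrendero, J. R., Bueno-Larraz, B. and Cuevas, A. (2019). An RKHS model for variable selection in functional linear regression. *J. Multivariate Anal.* 170, 25–45.

Berrendero, J. R., Cholaquidis, A. and Cuevas, A. (2020). On a general definition of the functional linear model. arXiv:2011.05441.

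Birman, M. Sh. and Solomyak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.* 73, 331–355.

Breiman, L. and Freedman, D. (1983). How many variables should be entered in a regression equation? *J. Amer. Statist. Assoc.* 78, 131–136.

Cohn, H. and Kumar, A. (2007). Universally optimal distribution of points on spheres. *J. Amer. Math. Soc.* 20, 99–148.

Dolbeault, M., Krieg, D. and Ullrich, M. (2023). A sharp upper bound for sampling numbers in $L_2$. *Appl. Comput. Harmon. Anal.* 63, 113–134.

Donoho, D. L. and Johnstone, I. M. (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.* 26, 879–921.

Dupont, T. and Scott, R. (1980). Polynomial approximation of functions in Sobolev spaces. *Math. Comp.* 34, 441–463.

Fisher, S. D. and Micchelli, C. A. (1980). The $n$-width of sets of analytic functions. *Duke Math. J.* 47, 789–801.

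Golomb, M. (1968). Approximation by periodic spline interpolants on uniform meshes. *J. Approx. Theory* 1, 26–65.

Hinrichs, A., Krieg, D., Novak, E. and Vybíral, J. (2022). Lower bounds for integration and recovery in $L_2$. *J. Complexity* 72, 101662.

Kato, T. (1961). A generalization of the Heinz inequality. *Proc. Japan Acad.* 37, 305–308.

Kneip, A., Poss, D. and Sarda, P. (2016). Functional linear regression with points of impact. *Ann. Statist.* 44, 1–30.

Krieg, D. and Ullrich, M. (2026). Approximation of functions: optimal sampling and complexity. arXiv:2602.02066.

Melkman, A. A. and Micchelli, C. A. (1978). Spline spaces are optimal for $L^2$ $n$-width. *Illinois J. Math.* 22, 541–564.

*Parity refinement of dyadic grids and sharp sampling in weighted Walsh spaces* (2026). arXiv:2612.21607.

Ritter, K. (1996). Asymptotic optimality of regular sequence designs. *Ann. Statist.* 24, 2081–2096.

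Sacks, J. and Ylvisaker, D. (1966). Designs for regression problems with correlated errors. *Ann. Math. Statist.* 37, 66–89.

Widom, H. (1963). Asymptotic behavior of the eigenvalues of certain integral equations. *Trans. Amer. Math. Soc.* 109, 278–295.

Yan, S. and Yao, F. (2026). Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468.
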